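# The Channel-Use Complexity of Over-the-Air Federated Learning: A Converse for Synchronous and Asynchronous Protocols

Claude

*Autonomous unpublished manuscript*

***Abstract*—Over-the-air computation (AirComp) lets all clients upload a $d$-dimensional update in about $d$ channel uses, and semi-asynchronous scheduling hides the waiting time between uploads. This paper asks whether any design can also avoid the repeated uploads themselves. In the worst case and in high dimension, none can. Suppose that $n\ge2$ clients hold smooth, strongly convex losses with condition number $\kappa$, and that a minimizer in the unit ball is required to accuracy $\varepsilon$, below an absolute constant. If $d$ is at least a fixed large power of $\kappa/\varepsilon$, every protocol over a Gaussian multiple-access channel needs $\Omega\big(d\sqrt\kappa\log(1/\varepsilon)/\log(2+n^2\mathrm{SNR})\big)$ channel uses, and every digital protocol needs $\Omega(d\sqrt\kappa\log(1/\varepsilon))$ uplink bits. These bounds hold for quadratic losses, with arbitrary encoders, schedules and local computation, and with a free downlink. Without fading and for $\mathrm{SNR}\ge1$, a synchronous scheme matches the first bound up to logarithmic factors. The proof rests on a new information lower bound for iterated products of two privately held random rotations.**

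***Index Terms*—Federated learning, over-the-air computation, semi-asynchronous aggregation, communication complexity, converse bounds.**

## I. Introduction

The training time of wireless federated learning (FL) is spent on computing, waiting and uploading. Over-the-air computation (AirComp) makes the cost of one upload independent of the number of clients [2]. Time-triggered semi-asynchronous (semi-async) aggregation reduces the wait for stragglers [3]. Zheng *et al.* [1] combine the two in SA-AirFed, where the available tiers superpose their gradients at the end of each time slot.

One cost survives this combination: each slot of SA-AirFed occupies one analog symbol per model coordinate. An accelerated method needs about $\sqrt\kappa\log(1/\varepsilon)$ such uploads, where $\kappa$ is the condition number and $\varepsilon$ is the accuracy. The answer, however, can be described with only $O(d\log(1/\varepsilon))$ bits. It is therefore conceivable that a better architecture could remove the factor $\sqrt\kappa$. Tiers might send short, frequent messages, clients might solve local problems exactly or encode curvature, and the server might reuse all past receptions.

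Existing lower bounds do not exclude such designs. One group of results counts rounds or oracle calls. Arjevani and Shamir [4] prove that $\Omega(\sqrt\kappa\log(1/\varepsilon))$ rounds are necessary for a structured class of algorithms, and [5] gives a bound for matrix-vector queries. Recent work on asynchronous optimization measures computation time or gradient delay [6]–[8]. Bounds for compressed methods restrict the form of the iterates and the compressors [9], and the over-the-air bounds of [10] concern coded stochastic gradients on a point-to-point channel.

A second group allows arbitrary protocols and counts bits. Tsitsiklis and Luo [11] introduced this problem and proved a lower bound of order $d\log(1/\varepsilon)$. Korhonen and Alistarh [12] obtained a linear dependence on the number of clients in the message-passing model. Neither bound grows with $\kappa$. Bounds that are quadratic in $d$ are known for high-precision linear algebra without a restriction on conditioning [13], [14]. To our knowledge, no earlier result shows that an unrestricted protocol must pay the product of $d$ and $\sqrt\kappa$.

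This paper proves that it must. The contributions are as follows:

- For $d$ at least a fixed power of $\kappa/\varepsilon$ and $\varepsilon$ below an absolute constant, we prove a lower bound of order $d\sqrt\kappa\log(1/\varepsilon)$ on the uplink information of every protocol. This gives converses for both AirComp and digital uplinks.
- We show that two parties holding random rotations of $\mathbb R^p$ must reveal $\Omega(Jp)$ nats to predict $J$ alternating applications of them, when $p$ is a large enough power of $J$. The number of rounds is unrestricted.
- For a non-fading channel with $\mathrm{SNR}\ge1$, we match the AirComp converse up to logarithmic factors. In the same regime, this bounds the worst-case speedup available to any asynchronous architecture.

Section II states the model. Section III presents the converse, Section IV gives the matching scheme, and Section V concludes. The proofs are in the appendices. Logarithms are natural, $c$ and $C$ denote positive absolute constants that may change between occurrences, and $\|\cdot\|$ is the Euclidean or operator norm. Table I lists the main notation.

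TABLE I: Notation Summary

| Notation | Definition |
|---|---|
| $n,\ d$ | Number of clients, model dimension |
| $L,\ \mu,\ \kappa$ | Smoothness, strong convexity, ratio $L/\mu$ |
| $N$ | Number of real channel uses, or of uplink bits |
| $P,\ \sigma^2,\ \mathrm{SNR}$ | Transmit power, noise power, ratio $P/\sigma^2$ |
| $U,\ V$ | Private rotations of $\mathbb R^p$ |
| $\bar U,\ \bar V$ | Their conditional means given the public history |
| $x_j$ | Result of $j$ alternating applications of $U$ and $V$ |

## II. System Model

### A. Learning Task

Client $u\in\{1,\dots,n\}$ holds a loss $F_u:\mathbb R^d\to\mathbb R$. The parameter server holds no data and seeks the minimizer $w^*$ of

$$F(w)=\frac1n\sum_{u=1}^nF_u(w).\tag{1}$$

**Definition 1 (Admissible Losses)** The losses are admissible if each $F_u$ is $\mu$-strongly convex and $L$-smooth, $\|\nabla F_u(0)\|\le L$ for all $u$, and $\|w^*\|\le1$. The constants $L$ and $\mu$ are known, and only their ratio $\kappa$ matters.

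### B. Communication Model

In real channel use $i\in\{1,\dots,N\}$, the server receives

$$Y_i=\sum_{u=1}^nh_{u,i}X_{u,i}+Z_i,\tag{2}$$

where the $Z_i\sim\mathcal N(0,\sigma^2)$ are independent of each other and of the losses, gains and random seeds. The gains may be random. They are independent of the losses, known to everyone in advance, and satisfy $\mathbb Eh_{u,i}^2\le1$.

**Definition 2 (Protocol)** In an AirComp protocol, $X_{u,i}$ is any measurable function of $F_u$, the gains, common randomness and $Y_1,\dots,Y_{i-1}$. For every choice of losses, admissible or not, the transmitters obey

$$\frac1{nN}\sum_{u,i}\mathbb EX_{u,i}^2\le P.\tag{3}$$

The output $\hat w$ is any measurable function of the gains, the common randomness and all receptions. In a digital protocol, the clients instead send at most $N$ noiseless bits in total. Everyone sees these bits, and the public history determines who sends the next one.

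Private random seeds can be included in the common randomness. Each client can reproduce everything the server knows, so the downlink is effectively unlimited. Definition 2 thus covers every tier structure, staleness pattern, server memory, power control rule and local solver.

### C. Latency Model

A bandwidth $B$ provides at most $2B$ real channel uses per second. Following [1], and ignoring rounding, one analog model upload takes $\tau^{\rm cm}=d/B$, and downlink time is neglected. We write $\tau^{\rm cp}$ for the longest time that a client needs to compute one gradient.

### D. Problem Formulation

A protocol is *$\varepsilon$-accurate* if $\Pr(\|\hat w-w^*\|\le\varepsilon)\ge1/2$ for all admissible losses. The problem is to find the smallest $N$ for which such a protocol exists.

## III. Converse Analysis

**Theorem 1 (Converse for Every Protocol)** There are absolute constants $c,C,\varepsilon_0>0$ such that the following holds for $n\ge2$, $\kappa\ge2$, $0<\varepsilon\le\varepsilon_0$ and $d\ge(\kappa/\varepsilon)^C$. Every $\varepsilon$-accurate AirComp protocol has

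$$N\ge\frac{c\,d\sqrt\kappa\,\log(1/\varepsilon)}{\log(2+n^2\,\mathrm{SNR})},\tag{4}$$

and every $\varepsilon$-accurate digital protocol has

$$N\ge c\,d\sqrt\kappa\,\log(1/\varepsilon).\tag{5}$$

Both bounds hold even if accuracy is required only for quadratic losses.

*Proof:* See Appendix C.

The hard losses are a rotation-invariant form of Nesterov's chain, split between two groups of clients as in [4]. Their minimizer is a weighted sum of iterated products of two rotations. We now isolate the problem of computing these products.

Alice holds $U$ and Bob holds $V$, which are independent and Haar distributed on $SO(p)$. Fix a unit vector $x_0$ and put

$$x_{j+1}=W_jx_j,\qquad W_j=\begin{cases}U,&j\text{ even},\\ V,&j\text{ odd}.\end{cases}\tag{6}$$

**Definition 3 (Exchange)** An exchange is a sequence $\Pi=(\Pi_0,\dots,\Pi_T)$ of random symbols in standard Borel spaces, with $\Pi_0$ independent of $(U,V)$. For $t\ge1$, the earlier symbols determine a speaker. The conditional law of $\Pi_t$ given $U$, $V$ and the earlier symbols depends on $(U,V)$ only through the speaker's matrix.

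**Theorem 2 (Information Cost of Iterated Products)** There are absolute constants $c_0,C_0>0$ with the following property. Let $0<\delta\le1/2$, and let the positive integers $J,p$ satisfy $J\ge C_0\log(J/\delta)$ and $p\ge(J/\delta)^{C_0}$. Suppose that an exchange has

$$I(U,V;\Pi)\le c_0Jp.$$

Then there is an event $\mathcal E$, on a possibly enlarged probability space, with $\Pr(\mathcal E)\ge9/10$ and

$$\mathbb E\big[\mathbb 1_{\mathcal E}\langle v,x_j\rangle^2\big]\le\delta,\qquad J\le j\le2J,\tag{7}$$

for every function $v=v(\Pi)$ with $\|v\|\le1$.

*Proof:* See Appendix B.

The proof has three parts. First, revealing $Kp$ nats gives the conditional means $\bar U,\bar V$ an expected squared Frobenius norm of $O(K)$. Second, after a few extra bits have been revealed, the best public estimate of $x_j$ is obtained by substituting $\bar U,\bar V$ in (6). Third, the history can be cut into $O(K)$ blocks, in each of which one of the two means moves very little. Each block then advances the public knowledge of the sequence (6) by $O(1)$ positions on average, however many rounds it contains.

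**Remark 1 (Order of Transmissions)** A sufficiently accurate candidate minimizer can be verified with one quantized gradient from each of the two groups. Counting the inputs consistent with a final transcript therefore cannot be expected to give Theorem 1. The proof uses the order in which information is revealed.

**Remark 2 (Related Techniques)** Problem (6) is a continuous analogue of pointer chasing [15]. Tracking posterior means as a martingale, with inserted clean-up messages, follows Girish *et al.* [16]. Reducing covariance by conditioning also appears in [17], and the two-copy Cauchy–Schwarz step is in the spirit of [18]. The new ingredients are the factorization in Lemma 3 and the block recursion in Appendix B.

**Remark 3 (Dimension)** The exponent $C$ is large and the constant $c$ is small; neither has been optimized. Some condition on $d$ is necessary, since two clients with quadratic losses can simply send their $O(d^2)$ coefficients.

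## IV. Matching Scheme and the Gain From Asynchrony

The converse is nearly attained by a standard construction, which combines Nesterov's method with digit-wise AirComp.

**Algorithm 1: Accelerated AirComp with digit sums**

Start from $w_0=y_0=0$. In iteration $k=1,2,\dots$:

1. The server broadcasts $y_{k-1}$.
2. Each client clips the coordinates of $\nabla F_u(y_{k-1})$ to $[-10L\sqrt\kappa,10L\sqrt\kappa]$ and rounds them to a common grid.
3. All clients simultaneously send each binary digit of their grid indices as $\pm\sqrt P$, repeated $r$ times.
4. The server averages the repetitions, rounds to recover each digit sum, and forms the average $\hat g$ of the rounded gradients.
5. The server sets $w_k=y_{k-1}-\hat g/L$ and $y_k=w_k+\frac{\sqrt\kappa-1}{\sqrt\kappa+1}(w_k-w_{k-1})$.

**Theorem 3 (Achievability)** Let $h_{u,i}=1$, $\mathrm{SNR}\ge1$, $\kappa\ge2$ and $0<\varepsilon\le1/2$. For every $n$ and $d$, and with a suitable grid and $r$, Algorithm 1 is $\varepsilon$-accurate after $O(\sqrt\kappa\log(\kappa/\varepsilon))$ iterations. Each iteration takes $O(d\log^2(d\kappa/\varepsilon))$ channel uses.

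*Proof:* See Appendix D.

**Corollary 1 (Gain From Asynchrony)** Under the hypotheses of Theorem 1, every $\varepsilon$-accurate AirComp protocol has worst-case training time at least

$$\frac{c\,\tau^{\rm cm}\sqrt\kappa\,\log(1/\varepsilon)}{\log(2+n^2\,\mathrm{SNR})}.\tag{8}$$

If the hypotheses of Theorem 3 also hold, no protocol improves on the worst-case time of the synchronous Algorithm 1 by more than the factor

$$C\Big(1+\frac{\tau^{\rm cp}}{\tau^{\rm cm}}\Big)\log^3(d)\,\log(2+n^2\,\mathrm{SNR}).\tag{9}$$

*Proof:* Dividing (4) by $2B$ gives (8). Since $\kappa/\varepsilon\le d$, Algorithm 1 takes time at most $C\sqrt\kappa\log(d)\,(\tau^{\rm cp}+\tau^{\rm cm}\log^2d)$. The ratio of this time to (8) is at most (9). ■

**Remark 4 (Tier Number)** In [1], the number of tiers is limited by the staleness of a particular update rule. Corollary 1 gives a limit that is independent of the update rule. Up to logarithms, all scheduling gains together are at most $1+\tau^{\rm cp}/\tau^{\rm cm}$, which is the number of tiers obtained when one slot lasts one model upload. Shorter slots carrying compressed updates cannot exceed this gain in the worst case.

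## V. Conclusion

For smooth, strongly convex FL in sufficiently high dimension, every protocol must reveal $\Omega(d\sqrt\kappa\log(1/\varepsilon))$ nats on the uplink in the worst case. Without fading and for $\mathrm{SNR}\ge1$, this determines the number of AirComp channel uses up to logarithmic factors. Three questions remain open here: the exact logarithmic factors, the smallest dimension for which the converse holds, and the joint dependence on $n$ and $\kappa$ for digital uplinks.

## Appendix A: Proof of Lemmas

**Lemma 1** Let $p\ge3$, and let the law of $U\in SO(p)$ have relative entropy $D$ with respect to Haar measure. Then $U$ can be coupled with a Haar matrix $U'$ so that $\mathbb E\|U-U'\|_F^2\le8D/(p-2)$. In particular, $\|\mathbb EU\|_F^2\le8D/(p-2)$.

*Proof:* In the Frobenius metric, $SO(p)$ has Ricci curvature $(p-2)/4$ [19, App. F]. On a compact connected manifold with Ricci curvature at least $\lambda>0$, the Bakry–Émery and Otto–Villani theorems [20] bound the squared quadratic Wasserstein distance to the normalized volume measure by $2D/\lambda$. Geodesic distance dominates Frobenius distance. The last claim follows from $\mathbb EU'=0$. ■

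**Lemma 2** Let $H$ be Haar on $SO(p)$. Let $Q_1,Q_2$ be fixed orthogonal matrices, and let $a_1,a_2,v$ be fixed vectors of norm at most $2$. For $r\ge1$,

$$\mathbb E\langle v,(Q_1H)^ra_1\rangle^2\le Cr^3/p,\tag{10}$$

$$\mathbb E\langle(Q_1H)^ra_1,(Q_2H)^ra_2\rangle^2\le2\langle a_1,a_2\rangle^2+Cr^3/p.\tag{11}$$

*Proof:* We may assume $r\le p/10$, since otherwise the bounds are trivial. In (11), the component of $a_2$ parallel to $a_1$ contributes at most $|\langle a_1,a_2\rangle|$ to the inner product. It therefore suffices to treat orthonormal $a_1,a_2$. For (10), take $a_1$ of unit norm and use only $s=1$ below.

Put $v_0^s=a_s$. For $l=0,\dots,r-1$ and $s=1,2$ in turn, expose $Hv_l^s$. Project $Q_sHv_l^s$ onto the orthogonal complement of $v$ and all vectors constructed so far, and normalize the result to obtain $v_{l+1}^s$.

Each input $v_l^s$ is determined by earlier exposures and is orthogonal to all earlier inputs. Conditionally on the past, $Hv_l^s$ is thus uniform on the unit sphere of a subspace of dimension at least $p-2r$. The subspace removed by the projection is determined by the past and has dimension at most $2r+3$. Hence

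$$\mathbb E\|Q_sHv_l^s-v_{l+1}^s\|^2\le\frac{2(2r+3)}{p-2r}\le\frac{Cr}p.$$

Since $Q_sH$ is an isometry, the triangle inequality gives $\mathbb E\|(Q_sH)^ra_s-v_r^s\|^2\le Cr^3/p$. Finally, $v_r^1$ is orthogonal to both $v$ and $v_r^2$. ■

The next lemma applies to arbitrary independent $U,V\in SO(p)$, not necessarily Haar. Let $D$ be the sum of their relative entropies with respect to Haar measure, and define

$$\Lambda_0=\frac{8D}{p-2},\qquad\eta_0=\max_{W\in\{U,V\}}\ \sup_{\|v\|=\|v'\|=1}\operatorname{Var}(v^{\rm T}Wv').\tag{12}$$

Put $\bar W_j=\mathbb EW_j$, $\bar x_0=x_0$ and $\bar x_{j+1}=\bar W_j\bar x_j$.

**Lemma 3 (Factorization)** For $\ell\ge1$ and $0\le j\le\ell$,

$$\mathbb E(x_j-\bar x_j)(x_j-\bar x_j)^{\rm T}\preceq\xi_0^2I,\qquad\xi_0^2:=C\ell^4\big[(1+\Lambda_0)(\eta_0+\ell^3/p)\big]^{1/2}.\tag{13}$$

*Proof:* Write $\omega=\eta_0+\ell^3/p$. We have the telescoping identity

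$$x_j-\bar x_j=\sum_{i<j}W_{j-1}\cdots W_{i+1}(W_i-\bar W_i)\bar x_i.\tag{14}$$

Fix one term. By symmetry, suppose that $W_i=U$, and let $a=(U-\mathbb EU)\bar x_i$. Since $\bar x_i$ is deterministic with norm at most $1$, we have $\|a\|\le2$ and $\mathbb Eaa^{\rm T}\preceq\eta_0I$.

By Lemma 1, choose independent pairs $(U,U')$ and $(V,V')$ such that $U',V'$ are Haar and

$$\mathbb E\|U-U'\|_F^2+\mathbb E\|V-V'\|_F^2\le\Lambda_0.$$

Call these pairs Alice's side and Bob's side. Define $y_0=a$, $y_1=V'y_0$, $y_2=U'y_1$, and so on alternately. Let $\Sigma_l$ be the conditional expectation of $y_ly_l^{\rm T}$, given Bob's side if $l$ is even and given Alice's side if $l$ is odd. We claim that

$$\mathbb E\|\Sigma_l\|_F^2\le C\omega,\qquad0\le l\le\ell.\tag{15}$$

For $l=2r-1$, we have $y_l=U'^{\rm T}(U'V')^ra$. Given Alice's side, $U'$ and $a$ are fixed and $V'$ is Haar. Thus (10) gives $\|\Sigma_l\|\le C\ell^3/p$. Since $\operatorname{tr}\Sigma_l\le4$, (15) follows.

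For $l=2r$, take two independent copies $(U'_1,a_1)$ and $(U'_2,a_2)$ of $(U',a)$, both independent of $V'$. Then

$$\mathbb E\|\Sigma_l\|_F^2=\mathbb E\langle(U_1'V')^ra_1,(U_2'V')^ra_2\rangle^2.$$

Condition on the two copies and apply (11) with $H=V'$; the case $r=0$ is immediate. Since $\mathbb E\langle a_1,a_2\rangle^2\le4\eta_0$, we again obtain (15).

Now let $G$ be a matrix with $\|G\|\le2$ that is a function of the side on which $\Sigma_l$ is conditioned. By (15) and Cauchy–Schwarz,

$$\mathbb E\|Gy_l\|^2=\mathbb E\operatorname{tr}(G^{\rm T}G\Sigma_l)\le2\,\mathbb E\big[\|G\|_F\|\Sigma_l\|_F\big]\le C\big(\omega\,\mathbb E\|G\|_F^2\big)^{1/2}.\tag{16}$$

Define $\hat y_l$ in the same way as $y_l$, but with $U,V$ in place of $U',V'$. Then

$$\|\hat y_{l+1}-y_{l+1}\|\le\|\hat y_l-y_l\|+\|G_ly_l\|,$$

where $G_l=V-V'$ for even $l$ and $G_l=U-U'$ for odd $l$. Inequality (16) applies to each $G_l$, and also to $G=v^{\rm T}$ for any fixed unit vector $v$. Therefore

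$$\big(\mathbb E\langle v,\hat y_l\rangle^2\big)^{1/2}\le C\ell\,[(1+\Lambda_0)\omega]^{1/4}.$$

The chosen term of (14) equals $\hat y_{j-i-1}$. Summing over the at most $\ell$ terms proves (13). ■

## Appendix B: Proof of Theorem 2

By Bayes' rule and induction, $U$ and $V$ are conditionally independent given any initial part of an exchange. Each symbol changes only the conditional law of the speaker's matrix. Conditional independence also holds at stopping times, so Lemmas 1 and 3 apply to the conditional laws at such times.

Put

$$\ell=2J,\qquad R=\lfloor J/1000\rfloor,\qquad\Lambda=16(c_0J+1),\qquad\eta=(\Lambda/p)^{1/3}.$$

By taking $c_0$ small and $C_0$ large, we may assume that $J$ is large and $\Lambda\le R/640$.

*Step 1: Extra bits.* After each of Alice's symbols, repeat the following operation while some unit vectors $v,v'$ have conditional variance $\operatorname{Var}(v^{\rm T}Uv')>\eta$. Choose the first such pair in a fixed countable dense set, and let $X=v^{\rm T}(U-\bar U)v'\in[-2,2]$. Alice then announces a bit that equals $1$ with probability $1/2+X/4$.

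Given the public history, this bit is uniform. It moves the conditional mean of $X$ by $\pm\operatorname{Var}(X)/2$, so it moves $\bar U$ by at least $\eta/2$ in Frobenius norm. Bob does the same after each of his symbols. The parties stop adding bits once $p$ have been added in total. The original symbols ignore the extra bits, so the joint law of $(U,V,\Pi)$ is unchanged.

The enlarged history carries at most $c_0Jp+p$ nats about $(U,V)$. At every stopping time, the quantity $\Lambda_0$ of the conditional laws therefore satisfies

$$\mathbb E\big[\|\bar U\|_F^2+\|\bar V\|_F^2\big]\le\mathbb E\Lambda_0\le\Lambda.\tag{17}$$

The pair $(\bar U,\bar V)$ is a martingale starting at zero. By (17), its squared Frobenius increments have expected sum at most $\Lambda$. Hence all $p$ extra bits are used with probability at most $4\Lambda/(\eta^2p)=4\eta$.

From now on, regard an original symbol together with the extra bits following it as one step. Each step changes only one of $\bar U,\bar V$. Initially $\eta_0=1/p\le\eta$, and after every step $\eta_0\le\eta$ unless the extra bits have run out. Since $\eta_0\le1$ always, we have $\mathbb E\eta_0\le5\eta$ at every stopping time of these steps. By (13), (17) and Cauchy–Schwarz, at every such time

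$$\mathbb E\xi_0^2\le\xi^2,\qquad\xi:=CJ^3p^{-1/12}\le1.\tag{18}$$

*Step 2: Blocks.* Let $t_0=0$. Let $t_{i+1}$ be the first time after $t_i$ at which $\bar U$ or $\bar V$ differs from its value at $t_i$ by more than $1/8$ in operator norm. If there is no such time, set $t_{i+1}=T$.

Define $\mathcal E=\{t_R=T\}$. Outside $\mathcal E$, each of the first $R$ blocks has squared Frobenius increment greater than $1/64$. Martingale orthogonality and (17) give

$$\Pr(\mathcal E^{\rm c})\le64\Lambda/R\le1/10.$$

Let $\Delta_U,\Delta_V$ be the increments of the two means over one block. Both have norm at most $2$. The last step of the block changes only one mean, so the other increment has norm at most $1/8$. Consequently,

$$\|\Delta_U\|\,\|\Delta_V\|\le1/4.\tag{19}$$

*Step 3: Progress within one block.* Fix a block. Unprimed quantities refer to its start, and primed quantities to its end. Let $m_j$ be the conditional mean of $x_j$, and put

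$$M_j=\mathbb E\|m_j\|^2,\qquad e_j=m_j'-m_j,\qquad\Delta_j=\bar W_j'-\bar W_j.$$

Martingale orthogonality gives $M_j'=M_j+\mathbb E\|e_j\|^2$. By Lemma 3, $\|m_j-\bar x_j\|\le\xi_0$ for $j\le\ell$. Thus, for $j<\ell$,

$$\|m_{j+1}-\bar W_jm_j\|\le2\xi_0,\tag{20}$$

and the same holds with primes.

Given the start of the block, $\Delta_j$ has mean zero. Also, $\bar W_j'$ is a contraction. With (20), these facts give

$$\mathbb E\|\Delta_jm_j\|^2=\mathbb E\|\bar W_j'm_j\|^2-\mathbb E\|\bar W_jm_j\|^2\le M_j-M_{j+1}+4\xi.\tag{21}$$

Let $\Gamma_j$ be the conditional covariance of $e_j$ given the start of the block. It is dominated by the conditional covariance of $x_j$. Hence $\|\Gamma_j\|\le\xi_0^2$ and $\operatorname{tr}\Gamma_j\le1$, so $\|\Gamma_j\|_F\le\xi_0$. By (17) and (18),

$$\mathbb E\|\bar W_je_j\|^2\le\mathbb E\big[\|\bar W_j\|_F\|\Gamma_j\|_F\big]\le\sqrt\Lambda\,\xi.\tag{22}$$

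Now use the identity

$$\bar W_j'm_j'-\bar W_jm_j=\Delta_je_j+\Delta_jm_j+\bar W_je_j.$$

Together with (20) at both ends of the block, (21) and (22), it yields $e_0=0$ and

$$e_{j+1}=\Delta_je_j+g_j,\qquad\mathbb E\|g_j\|^2\le2\gamma_j,\qquad\gamma_j:=M_j-M_{j+1}+C\sqrt\Lambda\,\xi\ge0.\tag{23}$$

The matrices $\Delta_j$ alternate between $\Delta_U$ and $\Delta_V$. By (19), a product of $s$ consecutive ones has norm at most $4\cdot2^{-s}$. Unrolling (23) and applying Cauchy–Schwarz gives

$$\mathbb E\|e_{j+1}\|^2\le64\sum_{l=0}^j2^{-(j-l)}\gamma_l.\tag{24}$$

*Step 4: A potential function.* Set $z=1+5J^{-1}\log(J/\delta)$. Then $z\le3/2$ and $z^\ell\le(J/\delta)^{10}$. Define

$$\Phi=\sum_{j=0}^\ell z^jM_j.$$

For large $C_0$, the hypothesis on $p$ ensures that $\ell z^\ell\sqrt\Lambda\,\xi\le1$ and $\xi^2\le\delta/2$. Summation by parts gives

$$\sum_{j<\ell}z^j(M_j-M_{j+1})\le1+(z-1)\Phi.$$

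Multiplying (24) by $z^{j+1}$ and summing over $j<\ell$, we obtain

$$\Phi'\le\Phi+384\sum_{j<\ell}z^j\gamma_j\le\big(1+384(z-1)\big)\Phi+C.\tag{25}$$

At time zero, $\bar x_j=0$ for $j\ge1$, so $\Phi\le1+\ell z^\ell\xi^2\le2$. At time $t_R$, (25) therefore gives $\Phi\le CJe^{0.384(z-1)J}$. Since $\log z\ge0.8(z-1)$, at that time

$$M_j\le z^{-J}\Phi\le CJe^{-0.4(z-1)J}=C\delta^2/J\le\delta/2,\qquad J\le j\le2J.$$

The vector $\mathbb 1_{\mathcal E}v$ is determined by the history at time $t_R$. The conditional covariance of $x_j$ at that time is at most $\xi_0^2I$. Hence $\mathbb E[\mathbb 1_{\mathcal E}\langle v,x_j\rangle^2]\le M_j+\xi^2\le\delta$. ■

## Appendix C: Proof of Theorem 1

*Step 1: Information carried by the uplink.* Draw the losses at random, and split the clients between Alice and Bob. Let $\Pi_0$ consist of the gains and the common randomness. Let $S_i^A$ and $S_i^B$ be the sums of $h_{u,i}X_{u,i}$ over the two groups.

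For channel use $i$, let Alice announce $S_i^A+Z_i^A$ and Bob announce $S_i^B+Z_i^B$, with independent $\mathcal N(0,\sigma^2/2)$ noises. The sum of these symbols simulates $Y_i$. If the two groups' losses depend only on $U$ and only on $V$, respectively, the resulting sequence $\Pi$ is an exchange.

Put $E_i=\sum_u\mathbb E[X_{u,i}^2\mid\Pi_0]$ and $h_i=(h_{u,i})_u$. By Cauchy–Schwarz,

$$\mathbb E\big[(S_i^A)^2+(S_i^B)^2\mid\Pi_0\big]\le\|h_i\|^2E_i.$$

The chain rule, the Gaussian maximum-entropy bound, concavity and (3) give

$$\begin{aligned}I(\text{losses};\Pi)&\le\sum_i\mathbb E\log\Big(1+\frac{\|h_i\|^2E_i}{\sigma^2}\Big)\\&\le\sum_i\mathbb E\Big[\log\Big(1+\frac{\|h_i\|^2}n\Big)+\log\Big(1+\frac{nE_i}{\sigma^2}\Big)\Big]\\&\le2N\log(2+n^2\,\mathrm{SNR}).\end{aligned}\tag{26}$$

A digital protocol is directly an exchange, and it carries at most $N\log2$ nats. It thus suffices to find random quadratic losses for which $\varepsilon$-accuracy forces

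$$I(\text{losses};\Pi)\ge c\,d\sqrt\kappa\log(1/\varepsilon).\tag{27}$$

*Step 2: Bounded $\kappa$.* Suppose $\kappa\le\kappa_0$, where $\kappa_0$ is a large absolute constant. Give every client the loss $\frac L2\|w-w^\circ\|^2$, with $w^\circ$ uniform in the unit ball. An estimate independent of $w^\circ$ succeeds with probability at most $\varepsilon^d$. Data processing for the success event gives $I\ge\frac d2\log(1/\varepsilon)-\log2$, which implies (27).

*Step 3: Hard losses for $\kappa>\kappa_0$.* Normalize $\mu=1/(\kappa-1)$ and $L=1+\mu$. Let $p=\lfloor d/2\rfloor$ and write $w=(x,x')\in\mathbb R^p\times\mathbb R^p$. If $d$ is odd, the remaining coordinate appears only in the regularizer, and we omit it.

Put $\alpha=2\lfloor n/2\rfloor/n\in[2/3,1]$, and define $\rho=e^{-\theta}\in(0,1)$ by

$$\frac{(1-\rho)^2}{4\rho}=\sinh^2\frac\theta2=\frac\mu\alpha.$$

Then $\kappa^{-1/2}\le\theta\le3\kappa^{-1/2}$. Let $k=\lceil1/\theta\rceil$, $q_0=(x_0,0)$ and $\beta=\alpha(1-\rho^2)/(8\rho\sqrt k)\le1$, and set

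$$F_0(w)=\frac\mu2\|w\|^2-\beta\langle q_0,w\rangle.$$

Give $\lfloor n/2\rfloor$ clients each of the two losses

$$F_0(w)+\tfrac14\|x'-Ux\|^2,\qquad F_0(w)+\tfrac14\|x-Vx'\|^2.\tag{28}$$

If $n$ is odd, give the remaining client $F_0$. All these losses are $\mu$-strongly convex and $L$-smooth, and their gradients at zero have norm at most $L$.

Define the orthogonal map $S(x,x')=(Vx',Ux)$, and let $q_j=S^jq_0$ for $j\in\mathbb Z$. For $j\ge0$, one block of $q_j$ is $x_j$ and the other is zero. The average loss is $F_0(w)+\frac\alpha8\|w-Sw\|^2$, and its Hessian is $\frac\alpha{4\rho}(I-\rho S)^{\rm T}(I-\rho S)$. Expanding the inverse gives

$$w^*=\frac1{2\sqrt k}\sum_{j\in\mathbb Z}\rho^{|j|}q_j.\tag{29}$$

*Step 4: A test vector.* Set

$$J=\Big\lfloor\frac1\theta\log\frac1{24\varepsilon}\Big\rfloor,\qquad g=\frac1{\sqrt k}\sum_{j=J}^{J+k-1}q_j.$$

For small $\varepsilon_0$, we have $J\ge k$ and $J\ge\frac16\sqrt\kappa\log(1/\varepsilon)$. Also $\rho^J\ge24\varepsilon$.

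If the $q_j$ were orthonormal, we would have

$$\|w^*\|^2=\frac{\coth\theta}{4k}\le\frac12,\qquad\|g\|^2=1,\qquad\langle w^*,g\rangle\ge\frac{\rho^J}{2e}.$$

In fact, $\langle q_i,q_j\rangle$ is zero when $i-j$ is odd, and equals $\langle x_0,(VU)^rx_0\rangle$ when $|i-j|=2r$. By (10), its $L^2$ norm is at most $C|i-j|^{3/2}p^{-1/2}$ for $i\ne j$. Each of the three quantities above thus differs from its orthonormal value by at most $CkJ^{3/2}p^{-1/2}$ in $L^2$.

Since $d\ge(\kappa/\varepsilon)^C$, Chebyshev's inequality shows that, with probability at least $9/10$,

$$\|w^*\|\le1,\qquad\|g\|\le2,\qquad\langle w^*,g\rangle\ge\rho^J/8\ge3\varepsilon.\tag{30}$$

The losses are admissible on this event. We may project $\hat w$ onto the unit ball, since this does not increase the error there. Whenever (30) holds and the protocol succeeds, $\langle\hat w,g\rangle\ge3\varepsilon-2\varepsilon=\varepsilon$. An $\varepsilon$-accurate protocol therefore satisfies

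$$\Pr\big(\langle\hat w,g\rangle\ge\varepsilon\big)\ge9/20.\tag{31}$$

*Step 5: Applying Theorem 2.* Take $\delta=\varepsilon^2/(10k)$. We have $\log(J/\delta)\le C\log(\kappa/\varepsilon)$. Thus $J\ge C_0\log(J/\delta)$ when $\kappa_0$ is large, and $p\ge(J/\delta)^{C_0}$ when the exponent in Theorem 1 is large.

Suppose that $I(U,V;\Pi)\le c_0Jp$. Apply (7) to the two blocks of $\hat w$. By Cauchy–Schwarz,

$$\mathbb E\big[\mathbb 1_{\mathcal E}\langle\hat w,g\rangle^2\big]\le\sum_{j=J}^{J+k-1}\mathbb E\big[\mathbb 1_{\mathcal E}\langle\hat w,q_j\rangle^2\big]\le k\delta=\frac{\varepsilon^2}{10}.$$

Markov's inequality then gives $\Pr(\langle\hat w,g\rangle\ge\varepsilon)\le\Pr(\mathcal E^{\rm c})+1/10\le1/5$, contradicting (31). Hence $I(U,V;\Pi)>c_0Jp$, which proves (27). ■

## Appendix D: Proof of Theorem 3

We use the bound of Schmidt, Le Roux and Bach [21, Prop. 4] for Nesterov's method with gradient errors. If every error has norm at most $\gamma L$ and $\|w_0-w^*\|\le1$, that result implies

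$$\|w_k-w^*\|\le\sqrt{2\kappa}\,(1-\kappa^{-1/2})^{k/2}+4\kappa^{3/2}\gamma.\tag{32}$$

Take $\gamma=\varepsilon/(8\kappa^{3/2})$ and grid spacing $\gamma L/\sqrt d$. Each coordinate then has $n_b=O(\log(d\kappa/\varepsilon))$ binary digits.

Suppose that all digit sums are decoded correctly. By induction, (32) gives $\|w_k\|\le3\sqrt\kappa$ and $\|y_k\|\le9\sqrt\kappa$. Thus $\|\nabla F_u(y_k)\|\le10L\sqrt\kappa$, no clipping occurs, and the next gradient error has norm at most $\gamma L$. After $K=O(\sqrt\kappa\log(\kappa/\varepsilon))$ iterations, the right side of (32) is at most $\varepsilon$.

The possible noiseless values of a digit sum are $2\sqrt P$ apart. Each sum is therefore decoded incorrectly with probability at most $2e^{-r\,\mathrm{SNR}/2}$. With $r=\lceil2\log(4Kdn_b)\rceil$, a union bound shows that all $Kdn_b$ sums are correct with probability at least $1/2$. Each iteration takes $dn_br=O(d\log^2(d\kappa/\varepsilon))$ channel uses, and (3) holds because every transmitted symbol has amplitude $\sqrt P$. ■
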